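# Mergeable Fingerprints for Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct randomized fingerprints of $2^{O(\sqrt{\log d\log\log d})}$ bits for strings of length at most $d$ over an alphabet of polynomial size. With high probability they determine edit distance up to a factor of $2^{O(\sqrt{\log d\log\log d})}$, and a fingerprint of a concatenation can be computed from fingerprints of its parts. Consequently, edit distance can be approximated in one pass within a subpolynomial factor using subpolynomial space, and within $O(d^\epsilon)$ using polylogarithmic space for every fixed $\epsilon>0$. We obtain the same bounds for streaming pattern matching. The algorithms take polynomial time per symbol.

## 1 Introduction

A *fingerprint* of a string is a short random digest that can stand in for the string in comparisons. It is *mergeable* if a fingerprint of $xy$ can be computed from fingerprints of $x$ and $y$ alone. The classical example is the equality test of Karp and Rabin [12], which owes much of its usefulness to this property. A mergeable fingerprint can be updated as a string streams by, and it can be assembled from pieces held by different parties. Nobody ever has to hold the whole string.

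This paper gives such a fingerprint for *edit distance*, the least number of insertions, deletions, and substitutions that turn one string into another. Our starting point is the theorem of Ostrovsky and Rabani [17] that edit distance on strings of length $d$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$. A recent preprint [16] shows that this distortion is optimal up to the constant in the exponent. The embedding yields very short sketches. To compute one, however, the algorithm examines polynomially many overlapping substrings, and the sketches of $x$ and $y$ are not designed to determine that of $xy$.

We show that mergeability can be had at essentially the same distortion. For every power of two $B$ with $2\le B\le d$, we construct mergeable fingerprints with

$$\text{size }\; B\cdot\log^{O(1)}d\;\text{ bits}\qquad\text{and approximation factor }\; B\cdot(\log d)^{O(\log d/\log B)}.$$

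Merging and comparing take polynomial time, and their working space, including the random seed, obeys the same bound as the size. The alphabet may have polynomial size. The guarantee holds with high probability for strings that do not depend on the seed. With $B\approx2^{\sqrt{\log d\log\log d}}$, both quantities are $2^{O(\sqrt{\log d\log\log d})}$. With $B$ a large power of $\log d$, the size is polylogarithmic and the factor is $O(d^\epsilon)$, for any fixed $\epsilon>0$.

The first application is to the *streaming* model, where each string is read once from left to right. Chakraborty, Goldenberg, and Koucký [8] gave a one-pass randomized map that turns edit distance $k$ into Hamming distance between $k/2$ and $O(k^2)$. It yields an $O(\sqrt d)$ approximation in polylogarithmic space. Distances up to $k$ can be computed exactly in space $\mathrm{poly}(k,\log d)$ [5, 11, 14, 6], and Koucký and Saks [15] gave exact sketches of size $k\cdot d^{o(1)}$. These bounds are polynomial in $d$ when the distance is. Constant factors are achievable in space $d^\epsilon$ if one of the strings is available for random access [9]. Linear sketches, the usual source of mergeability, need nearly linear size for edit distance [2]. To our knowledge, no one-pass algorithm was known to achieve approximation $d^{o(1)}$ in space $d^{o(1)}$, even with unlimited time. Our fingerprints give such an algorithm, and in polylogarithmic space they improve $O(\sqrt d)$ to $O(d^\epsilon)$.

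The second application is to *streaming pattern matching*. A pattern of length $m$ is followed by a text, and after each text symbol one must report the distance between the pattern and the end of the text. Following the work of Porat and Porat [18] on exact matches and mismatches, Starikovskaya [20], Kociumaka et al. [14], and Bhattacharya and Koucký [7] gave algorithms for $k$ edits, the last using space $\tilde O(k^2)$. We approximate the distance, however large it is, within $m^{o(1)}$ in space $m^{o(1)}$.

The recursion on blocks and the pooling of nearby shifts in our construction come from [17]. As in Andoni and Onak [4], we attach a vector to every position of the string. The new step makes the *whole sequence* of these vectors compressible, while each vector remains a function of the surrounding substring only. This step uses random thresholds in the manner of precision sampling [3], and Gaussian windows as in sparse Fourier transform algorithms [10]. Fourier methods were also used recently by Uznański [21] to approximate text-to-pattern Hamming distances in a stream.

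We make no attempt to optimize the running time, which is a polynomial of large degree. We also do not claim that the tradeoff is optimal, since the lower bound of [16] concerns embeddings into $\ell_1$.

## 2 Preliminaries

Logarithms are to base 2, and $[i,j)$ denotes $\{i,\dots,j-1\}$. Positions in a string start at 0, and $x[i,j)$ is the substring on positions $[i,j)$. Edit distance is written $\mathrm{ed}$. We assume that $d$ is sufficiently large and that the alphabet $\Sigma$ has at most $d$ symbols. (For a larger alphabet, increase $d$.)

The symbol $\bot\notin\Sigma$ is a blank. The letters $X,Y$ denote strings over $\Sigma\cup\{\bot\}$ indexed by $\mathbb Z$. When necessary, a finite string is extended by blanks on both sides. All norms are Euclidean, and $\mathbb C^m$ is identified with $\mathbb R^{2m}$.

We use two standard properties of edit distance.

**Fact 1.** $\mathrm{ed}(x,y)\ge\big||x|-|y|\big|$, and $\mathrm{ed}(xx',yy')\le \mathrm{ed}(x,y)+\mathrm{ed}(x',y')$.

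**Fact 2.** If $|x|=|y|$ and $0\le i\le j\le|x|$, then $\mathrm{ed}(x[i,j),y[i,j))\le\mathrm{ed}(x,y)$.

Fact 2 holds because the dynamic programming recurrence gives $\mathrm{ed}(xa,yb)\ge\mathrm{ed}(x,y)$ for all symbols $a,b$, and likewise at the left end.

The next lemma plays the role of Lemmas 5 and 6 of [17]. It distributes the edits among a family of windows, provided that each window may be displaced.

**Lemma 3.** Let $k=\mathrm{ed}(X[a,b),Y[a,b))$. Let $[i,i+R)$, $i\in I$, be subintervals of $[a,b)$ such that no position lies in more than $\rho$ of them. Then there are integers $f(i)$ with $|f(i)-i|\le k$ and

$$\sum_{i\in I}\mathrm{ed}\big(X[i,i+R),\,Y[f(i),f(i)+R)\big)\le2\rho k.$$

**Proof:** An optimal alignment gives a nondecreasing function $f$ on $\{a,\dots,b\}$, with $f(a)=a$ and $f(b)=b$, such that the costs $c_j=\mathrm{ed}(X[j,j+1),Y[f(j),f(j+1)))$ sum to $k$. By Fact 1, $|f(i)-i|\le k$.

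Let $k_i=\sum_{j\in[i,i+R)}c_j$. The string $Y[f(i),f(i+R))$ is within distance $k_i$ of $X[i,i+R)$, so its length differs from $R$ by at most $k_i$. The term for $i$ is therefore at most $2k_i$. Finally, $\sum_i k_i\le\rho k$. □

For nonnegative unit vectors $a_1,\dots,a_t$, define

$$\mathrm{pool}(a_1,\dots,a_t)=\Big(\frac1t\sum_r a_r^2\Big)^{1/2},$$

where the square and the root act coordinatewise. The result is a nonnegative unit vector, and it does not depend on the order of the arguments.

**Lemma 4.** Let $P=\mathrm{pool}(a_1,\dots,a_t)$ and $P'=\mathrm{pool}(a'_1,\dots,a'_t)$. Then

$$\|P-P'\|^2\le\frac1t\sum_r\|a_r-a'_r\|^2\qquad\text{and}\qquad\langle P,P'\rangle\le\frac1t\sum_{r,r'}\langle a_r,a'_{r'}\rangle.$$

**Proof:** For the first bound, apply the triangle inequality in $\mathbb R^t$ to each coordinate. For the second, note that $P\le t^{-1/2}\sum_ra_r$ coordinatewise, and likewise for $P'$. □

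## 3 The Embedding

This section constructs the vectors that our fingerprints represent. Here we work with exact real numbers. Storage and computation are treated in Section 4.

Fix a power of two $B$ with $2\le B\le d$. Let $T_\ell=B^\ell$ and $h=\lceil\log d/\log B\rceil$, so that $d\le T_h\le d^2$. The *core* and the *neighborhood* of position $i$ at level $\ell$ are

$$C_\ell(X,i)=X[i,i+T_\ell),\qquad N_\ell(X,i)=X[i-6T_\ell,\,i+6T_\ell).$$

**Theorem 5.** There are random maps $\varphi_0,\dots,\varphi_h$ into Euclidean spaces of dimension $d^{O(1)}$, where $\varphi_\ell(X,i)$ is a function of the string $N_\ell(X,i)$ only, and a number $D=B\cdot(\log d)^{O(\log d/\log B)}$, with the following properties.

1. For all $X,Y,\ell,i,i'$,
$$\mathrm E\,\|\varphi_\ell(X,i)-\varphi_\ell(Y,i')\|^2\le D\cdot\mathrm{ed}(N_\ell(X,i),N_\ell(Y,i')).$$
2. Let each of $X,Y$ be blank outside an interval of length $d$. With probability at least $1-d^{-3}$, for all $\ell,i,i'$,
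$$\|\varphi_\ell(X,i)-\varphi_\ell(Y,i')\|^2\ge\mathrm{ed}(C_\ell(X,i),C_\ell(Y,i')).$$
3. For all $X,\ell,i$, with probability at least $1-d^{-6}$, the $T_\ell$ vectors $\varphi_\ell(X,i+u)$, $u\in[0,T_\ell)$, are supported on a common set of $\log^{O(1)}d$ coordinates.

Here is the idea. A vector at level $\ell$ is built from vectors at level $\ell-1$ spread over $\Theta(T_\ell)$ positions. To continue the computation after a concatenation, we must remember all of these vectors near the junction. Remembering only the positions on a fixed grid is not enough, because a single insertion moves the rest of the string relative to the grid.

We therefore regard the vectors at consecutive positions as a signal, and take its Fourier transform in a smooth sliding window. When the window moves, each Fourier coefficient rotates at a known speed and otherwise changes slowly. We then keep only the coefficients whose modulus exceeds a random threshold. The modulus ignores the rotation, so only a few coefficients are ever kept during $T_\ell$ consecutive steps. Each of them is, to high accuracy, a pure tone times a polynomial of low degree. Thus $T_\ell$ vectors, which may be far apart from one another, have a joint description of polylogarithmic size.

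Two random maps are needed. The first replaces the coordinate sampling of [17, Lemma 8] by a continuous hash. It combines random signs [1] with random Fourier features [19]. In both lemmas, $c>0$ is an absolute constant and $q\ge2$ is an integer.

**Lemma 6.** For every $m$ there is a random map $\chi$ from $\mathbb R^m$ to the nonnegative unit vectors of $\mathbb R^{2^q}$ such that:

(a) $\mathrm E\,\|\chi(z)-\chi(z')\|^2\le q\|z-z'\|^2$;

(b) if $\|z-z'\|\ge1$, then $\mathrm E\,\langle\chi(z),\chi(z')\rangle\le e^{-cq}$.

**Proof:** For $k=1,\dots,q$, draw independently a vector $G_k\in\{\pm1\}^m$ of 4-wise independent uniform signs, a uniform $\tau_k\in[0,1]$, and a uniform $\beta_k\in[0,2\pi]$. Set

$$\theta_k(z)=\beta_k+\tau_k\langle G_k,z\rangle,\qquad\chi(z)=\bigotimes_{k=1}^q\big(|\cos\theta_k(z)|,\ |\sin\theta_k(z)|\big).$$

Write $\theta_k=\theta_k(z)$ and $\theta'_k=\theta_k(z')$. Removing the absolute values cannot decrease distances, and $1-\prod y_k\le\sum(1-y_k)$ for $y_k\in[-1,1]$. Hence

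$$\|\chi(z)-\chi(z')\|^2\le2-2\prod_k\cos(\theta_k-\theta'_k)\le\sum_k(\theta_k-\theta'_k)^2.\tag{1}$$

Taking expectations proves (a).

For (b), we have

$$\langle\chi(z),\chi(z')\rangle=\prod_k\max\{|\cos(\theta_k-\theta_k')|,\ |\cos(\theta_k+\theta_k')|\},$$

and the factors are independent. Let $V=\langle G_k,z-z'\rangle$. Then $\mathrm EV^2\ge1$ and $\mathrm EV^4\le3(\mathrm EV^2)^2$, so the Paley–Zygmund inequality gives $\Pr[|V|\ge1/2]\ge3/16$.

Given such a $V$, the difference $\theta_k-\theta'_k=\tau_kV$ is at distance at least $1/8$ from $\pi\mathbb Z$ with probability at least $1/2$. Given $G_k$ and $\tau_k$, the sum $\theta_k+\theta'_k$ is uniform modulo $\pi$, so the same holds for it. Each factor therefore has expectation at most $1-\frac3{64}(1-\cos\frac18)$. □

The second map makes a vector sparse, and decides which coordinates to keep by their moduli alone. Let $\pi_r$ be the nearest point projection of $\mathbb C$ onto the disc $|z|\le r$, and let $\sigma=\pi_2-\pi_1$. Thus $\sigma$ is 2-Lipschitz, vanishes for $|z|\le1$, has modulus $|z|-1$ for $1\le|z|\le2$, and equals $z/|z|$ for $|z|\ge2$.

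Given $m$, let $L$ be the least power of two with $L\ge128m$. For $1\le k\le q$ and $1\le j\le m$, choose a *threshold* $\vartheta_{k,j}>0$ whose square is uniform on $\{1/L,2/L,\dots,1\}$. For each $k$ the thresholds are $q$-wise independent, and the families for different $k$ are independent. Define $\psi:\mathbb C^m\to\mathbb C^{qm}$ by

$$\psi(v)_{k,j}=7\,\sigma(v_j/\vartheta_{k,j}).$$

**Lemma 7.** Let $v,v'\in\mathbb C^m$ be unit vectors.

(a) $\mathrm E\,\|\psi(v)-\psi(v')\|^2\le42^2q\,\|v-v'\|^2$.

(b) If $\|v-v'\|\ge1$, then $\|\psi(v)-\psi(v')\|\ge1$ with probability at least $1-e^{-cq}$.

(c) Let $a_1,\dots,a_m\ge0$ and $\mu>0$ satisfy $\sum a_j^2\le\mu$. With probability at least $1-q2^{-q}$, at most $q(2\mu+q)$ pairs $(k,j)$ have $\vartheta_{k,j}\le a_j$.

**Proof:** (a) For $|z|\ge|z'|$ and $z\ne0$, we claim that $|\pi_r(z)-\pi_r(z')|\le2r|z-z'|/|z|$. This is clear if $|z|\le r$. Otherwise, with $b=\max\{r,|z'|\}$,

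$$\left|\frac{rz}{|z|}-\frac{rz'}b\right|\le\frac{r|z-z'|}{|z|}+\frac{r|z'|(|z|-b)}{b|z|}\le\frac{2r|z-z'|}{|z|}.$$

Let $b_j=\max\{|v_j|,|v'_j|\}$. Coordinate $(k,j)$ of $\psi(v)-\psi(v')$ vanishes unless $\vartheta_{k,j}<b_j$, an event of probability at most $b_j^2$. By the claim, its modulus is then at most $42|v_j-v'_j|/b_j$. Summing over $k$ and $j$ gives (a).

(b) Call $j$ good if $|v_j-v'_j|\ge b_j/2>0$. Since $\sum b_j^2\le2$, the other indices contribute at most $1/2$ to $\|v-v'\|^2$. As $|v_j-v'_j|\le2b_j$, it follows that $\sum_{j\text{ good}}b_j^2\ge1/8$.

Let $j$ be good, say with $b_j=|v_j|$. There are two cases.

- If $|v'_j|\le\frac34b_j$, consider $\vartheta\in[\frac34b_j,\frac78b_j]$. Then $\sigma(v'_j/\vartheta)=0$ and $|\sigma(v_j/\vartheta)|\ge1/7$.
- If $|v'_j|>\frac34b_j$, consider $0<\vartheta\le\frac38b_j$. Then the two values of $\sigma$ are $v_j/|v_j|$ and $v'_j/|v'_j|$. They differ by at least $\frac12-(1-|v'_j|/b_j)\ge\frac14$.

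In both cases $\vartheta^2$ ranges over an interval of length at least $b_j^2/8$. So for fixed $k$, the expected number of coordinates $(k,j)$ in which the images differ by at least 1 is at least $1/64-m/L\ge1/128$. By pairwise independence and the second moment method, such a coordinate exists with probability at least $1/129$. The $q$ trials are independent, which proves (b).

(c) Fix $k$, and let $A$ count the indices $j$ with $\vartheta_{k,j}\le a_j$. By $q$-wise independence, $\mathrm E\binom Aq\le\mu^q/q!$. If $A\ge2\mu+q$, then $\binom Aq\ge(2\mu)^q/q!$. Apply Markov's inequality and sum over $k$. □

**Proof of Theorem 5.** Take $q=\Theta(\log d)$ and then $M=\Theta(\log^2d)$, both integers, with sufficiently large constants. Let $\varphi_0(X,i)$ be the standard basis vector indexed by the symbol $X_i$.

For $\ell\ge1$, write $T=T_\ell$ and $T'=T_{\ell-1}$, and let $\omega$ be a primitive $T$-th root of unity. Define the window

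$$W(s)=\gamma\exp\big(-M(s/T-1/2)^2\big)\quad\text{for }s\in[0,T),$$

with $W(s)=0$ elsewhere, where $\gamma>0$ is chosen so that $\sum_sW(s)^2=1$. For each *scale* $t\in\{1,2,4,\dots,T\}$, draw fresh independent maps $\chi_t$ and $\psi_t$ as in Lemmas 6 and 7. Set

$$\begin{aligned}
Z(X,j)&=\big(\varphi_{\ell-1}(X,j+bT')\big)_{b\in[0,3B)},\\
P_t(X,j)&=\mathrm{pool}\big(\chi_t(Z(X,j-r)/\sqrt t):\ r\in[0,t)\big),\\
F_t(X,i)_{g,\xi}&=T^{-1/2}\sum_{s}W(s)\,P_t(X,i-s)_g\,\omega^{\xi s}\qquad(g\in[0,2^q),\ \xi\in[0,T)),\\
\varphi_\ell(X,i)&=\big(\sqrt{6t}\;\psi_t(F_t(X,i))\big)_t.
\end{aligned}$$

The dimension is $O(q2^qT\log T)=d^{O(1)}$ at every level. The definition uses $\varphi_{\ell-1}$ only at positions in $[i-2T,i+3T)$. Since $6T'\le3T$, the vector $\varphi_\ell(X,i)$ is a function of $N_\ell(X,i)$. By Parseval's identity, $F_t(X,i)$ is a unit vector and

$$\|F_t(X,i)-F_t(Y,i')\|^2=\sum_sW(s)^2\,\|P_t(X,i-s)-P_t(Y,i'-s)\|^2.\tag{2}$$

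*Property 1.* By Lemma 7(a),

$$\mathrm E\,\|\varphi_\ell(X,i)-\varphi_\ell(Y,i')\|^2\le6\cdot42^2q\sum_t t\cdot\mathrm E\,\|F_t(X,i)-F_t(Y,i')\|^2.\tag{3}$$

Let $K=6\cdot42^2q^2(1+\log T_h)=O(\log^3d)$. We first bound the cost of a shift. The lists pooled in $P_t(Y,j)$ and $P_t(Y,j')$ agree, after reordering, in all but at most $|j-j'|$ entries. By Lemma 4, $\|P_t(Y,j)-P_t(Y,j')\|^2\le2|j-j'|/t$. So (2) and (3) give

$$\mathrm E\,\|\varphi_\ell(Y,i)-\varphi_\ell(Y,i')\|^2\le K|i-i'|.\tag{4}$$

This also holds for $\ell=0$. The constant in (4) does not grow with the level.

We now prove Property 1 at level $\ell$ with the constant $D_\ell=BK(54K)^\ell$. This is clear for $\ell=0$. For $\ell\ge1$, translate the strings so that $i=i'=0$, and let $k=\mathrm{ed}(N_\ell(X,0),N_\ell(Y,0))$.

Fix $j$ with $-2T<j\le0$, and let $j_b=j+bT'$ for $b\in[0,3B)$. The level $\ell-1$ neighborhoods of the positions $j_b$ lie in $[-6T,6T)$ and cover each position at most 12 times. Lemma 3 gives positions $j'_b$ with $|j_b-j'_b|\le k$ and

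$$\sum_b\mathrm{ed}(N_{\ell-1}(X,j_b),N_{\ell-1}(Y,j'_b))\le24k.$$

Compare $\varphi_{\ell-1}(X,j_b)$ with $\varphi_{\ell-1}(Y,j'_b)$ by induction, and the latter with $\varphi_{\ell-1}(Y,j_b)$ by (4). Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$, we get

$$\mathrm E\,\|Z(X,j)-Z(Y,j)\|^2\le(48D_{\ell-1}+6BK)k\le54D_{\ell-1}k.$$

By Lemma 6(a), Lemma 4, and (2),

$$\mathrm E\,\|F_t(X,0)-F_t(Y,0)\|^2\le54qD_{\ell-1}k/t.$$

Substituting in (3) gives the bound $54KD_{\ell-1}k=D_\ell k$. We take $D=D_h$.

*Property 2.* The inequality always holds at level 0. Fix the randomness of the levels below $\ell$, and suppose that it holds at level $\ell-1$ for all pairs of positions. Consider $i,i'$ with $\kappa=\mathrm{ed}(C_\ell(X,i),C_\ell(Y,i'))\ge1$. Let $t$ be the largest power of two with $3t-2\le\kappa$. Then $t\le T$ and $6t>\kappa$.

Let $s\in[0,T)$ and $r,r'\in[0,t)$, and write $j=i-s-r$ and $j'=i'-s-r'$. By the hypothesis and Fact 1, and then by Fact 2,

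$$\begin{aligned}
\|Z(X,j)-Z(Y,j')\|^2&\ge\mathrm{ed}\big(X[j,j+3T),\,Y[j',j'+3T)\big)\\
&\ge\mathrm{ed}\big(C_\ell(X,i),\,C_\ell(Y,i'+r-r')\big)\\
&\ge\kappa-2(t-1)\ \ge\ t.
\end{aligned}$$

By Lemmas 6(b) and 4, the nonnegative quantity $\sum_sW(s)^2\langle P_t(X,i-s),P_t(Y,i'-s)\rangle$ has expectation at most $te^{-cq}$. So it is at most $1/2$, except with probability $2d^2e^{-cq}$. In that case (2) gives $\|F_t(X,i)-F_t(Y,i')\|\ge1$. By Lemma 7(b), except with a further probability $e^{-cq}$,

$$\|\varphi_\ell(X,i)-\varphi_\ell(Y,i')\|^2\ge6t>\kappa.$$

Each of $X,Y$ has $O(d^2)$ distinct neighborhoods at each level. The total failure probability is thus $O(hd^6e^{-cq})\le d^{-3}$.

*Property 3.* This is trivial for $\ell=0$. For $\ell\ge1$ fix $X,i,t$. For $u\in[0,T)$, a change of the summation variable gives

$$F_t(X,i+u)_{g,\xi}=\omega^{\xi u}A(u)_{g,\xi},\qquad A(u)_{g,\xi}=T^{-1/2}\sum_{|s|<T}W(s+u)\,P_t(X,i-s)_g\,\omega^{\xi s}.\tag{5}$$

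Each residue modulo $T$ occurs at most twice in this sum. By Parseval's identity and Lemma 12(a) in the appendix,

$$\|A(u+1)-A(u)\|^2\le2\sum_s\big(W(s+1)-W(s)\big)^2=O(M^{3/2}/T^2).$$

Applying the Cauchy–Schwarz inequality in each coordinate,

$$\sum_{g,\xi}\max_u|A(u)_{g,\xi}|^2\le2\|A(0)\|^2+2T\sum_{u=0}^{T-2}\|A(u+1)-A(u)\|^2\le\mu/4,$$

for a fixed $\mu=O(M^{3/2})$.

Call $i$ *light* (for $X$, at level $\ell$) if, for every scale $t$, at most $q(2\mu+q)$ thresholds of $\psi_t$ satisfy

$$\vartheta_{k,(g,\xi)}\le2\max_u|A(u)_{g,\xi}|.\tag{6}$$

The vectors $A(u)$ are independent of $\psi_t$. By Lemma 7(c), $i$ is light with probability at least $1-(1+\log T)q2^{-q}\ge1-d^{-6}$. A coordinate whose threshold violates (6) is zero in $\varphi_\ell(X,i+u)$ for all $u\in[0,T)$, and the property follows. □

## 4 Implementation and Applications

The signs and thresholds of Section 3 can be generated from $\log^{O(1)}d$ random bits, using random polynomials over finite fields. Our algorithms read only $O(M)$ bits of each real parameter $\tau_k,\beta_k$. The entire seed therefore has polylogarithmic length.

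Let $\varepsilon_\ell=d^{C\ell}e^{-M/4}$. Here $C$ is a sufficiently large constant, chosen after $q$ and before $M$. Since $h=O(\log d)$, we can choose $M=\Theta(\log^2d)$ so that $\varepsilon_h\le d^{-C}$.

An *$\ell$-tile at $i$* is a record of $\log^{O(1)}d$ bits from which each vector $\varphi_\ell(X,j)$, $j\in[i,i+T_\ell)$, can be evaluated with error at most $\varepsilon_\ell$, in polynomial time and polylogarithmic space. We say that the tile *covers* these positions. A 0-tile is just a symbol. All the vectors have norm $d^{O(1)}$, so tiles give their squared distances with additive error at most $d^{-3}$.

**Lemma 8.** Let $1\le\ell\le h$. Suppose that we are given $(\ell-1)$-tiles covering $[i-2T_\ell,i+4T_\ell)$. If $i$ is light at level $\ell$, then an $\ell$-tile at $i$ can be computed in time $d^{O(1)}$ and additional space $\log^{O(1)}d$.

**Proof:** In this proof, the exponents in $d^{O(1)}$ do not depend on $C$ or on the constant in $M$.

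By (1) and Lemma 4, a coordinate $P_t(X,i-s)_g$ with $|s|<T$ is a $d^{O(1)}$-Lipschitz function of the given vectors and of the real parameters of $\chi_t$. Its formula consists of a constant number of nested loops of polynomial length. We can therefore evaluate it on demand, with error $d^{O(1)}\varepsilon_{\ell-1}$, in polynomial time and polylogarithmic space.

Use these values in (5), and replace $W(s+u)$ by $Q((s+u)/T)$, where $Q$ is the polynomial of Lemma 12(b). This turns $A(u)_{g,\xi}$ into a polynomial in $u/T$ of degree $O(M)$, with coefficients of modulus $2^{O(M)}$. Accumulate the coefficients one value of $s$ at a time, with $O(M)$ bits of precision. The resulting polynomial $\tilde A_{g,\xi}$ satisfies

$$|\tilde A_{g,\xi}(u)-A(u)_{g,\xi}|\le\eta=d^{O(1)}\varepsilon_{\ell-1}\qquad\text{for all }u\in[0,T).$$

All thresholds are at least $d^{-O(1)}$. For large $C$, they are therefore at least $4\eta$.

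Go through the $d^{O(1)}$ tuples $(t,k,g,\xi)$ in turn, and let $\vartheta$ be the threshold of the current tuple. Store the tuple and its polynomial if $\max_u|\tilde A_{g,\xi}(u)|\ge\frac34\vartheta$. A stored tuple satisfies (6). Since $i$ is light, only $\log^{O(1)}d$ tuples are stored, and each takes $O(M^2)$ bits. A tuple that is not stored has $\max_u|A(u)_{g,\xi}|\le\vartheta$, so its coordinate vanishes throughout the tile.

To evaluate a stored coordinate at position $i+u$, compute

$$7\sqrt{6t}\;\sigma\big(\omega^{\xi u}\tilde A_{g,\xi}(u)/\vartheta\big).$$

As $\sigma$ is 2-Lipschitz, the whole vector has error $d^{O(1)}\varepsilon_{\ell-1}\le\varepsilon_\ell$. □

If the procedure finds more tuples than lightness permits, it aborts. The resource bounds below thus hold for every seed. We can now prove our main result.

**Theorem 9.** Let $B$ be a power of two with $2\le B\le d$, and let $|\Sigma|\le d$. There are three procedures, sharing a random seed of $\log^{O(1)}d$ bits, that respectively create the fingerprint of a symbol, merge two fingerprints into a fingerprint of the concatenation, and compare two fingerprints. They satisfy the following.

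1. A fingerprint has $B\log^{O(1)}d$ bits. Each procedure runs in time $d^{O(1)}$ and space $B\log^{O(1)}d$.
2. Fix strings $x,y$ of length at most $d$. With probability at least $1-1/d$ over the seed, whatever order of merges is used to build their fingerprints, the comparison returns an integer $e$ with
$$\mathrm{ed}(x,y)\le e\le B\cdot(\log d)^{O(\log d/\log B)}\cdot\mathrm{ed}(x,y).$$

**Proof:** We run $\lceil3\log d\rceil$ independent copies of the following construction.

For a finite string $x$, let $I_0(x)=[0,|x|)$. For $\ell\ge1$, let $I_\ell(x)=[6T_\ell,|x|-6T_\ell)$ if $|x|\ge13T_\ell$, and let it be empty otherwise. The vectors $\varphi_\ell$ at positions of $I_\ell(x)$ do not depend on what surrounds $x$. So an $\ell$-tile lying inside $I_\ell(x)$ remains valid, after translation, in every string that contains $x$.

Let $\Lambda_\ell=16T_{\ell+1}$. A fingerprint of $x$ consists of $|x|$ and, for each $\ell\le h$, a family of $\ell$-tiles with their positions. These tiles lie inside $I_\ell(x)$, and they cover all positions of $I_\ell(x)$ within distance $\Lambda_\ell$ of $0$ or of $|x|$. We keep each family minimal under inclusion. Then no position is covered three times, so there are $O(B)$ tiles per level. The fingerprint of a symbol has a single 0-tile.

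*Merging.* Let $z=xy$ and $m=|x|$. For $\ell=0,\dots,h$ in turn, we obtain $O(B)$ tiles inside $I_\ell(z)$ that cover every $i\in I_\ell(z)$ within distance $\Lambda_\ell$ of $0$, $m$, or $|z|$. At level 0 the tiles of $x$ and $y$ suffice. Let $\ell\ge1$ and $T=T_\ell$, and consider such a position $i$.

If $i<m-7T$, then $m>13T$ and $i\in I_\ell(x)$. Also, $i$ is within $\Lambda_\ell$ of $0$ or $m$. It is therefore covered by a tile of $x$. Likewise, if $i>m+7T$, it is covered by a tile of $y$.

The remaining positions can be covered by $O(1)$ new tiles inside $I_\ell(z)$, each starting within $8T$ of $m$. For these, Lemma 8 needs level $\ell-1$ at positions within $12T\le\Lambda_{\ell-1}$ of $m$. Those positions also lie in $[4T,|z|-3T)\subseteq I_{\ell-1}(z)$, so they were covered in the previous step. After the last level, we discard the superfluous tiles.

A tile is never re-encoded. Its error is thus at most $\varepsilon_\ell$, however many merges it survives.

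*Comparing.* Let $T=T_h$. By merging with blanks, compute a fingerprint of $\bar x=\bot^{6T}x\bot^{7T-|x|}$, and similarly of $\bar y$. Both cover position $6T$ at level $h$. Evaluate

$$\|\varphi_h(\bar x,6T)-\varphi_h(\bar y,6T)\|^2,$$

take the minimum over the copies, and round it to the nearest integer.

Every tile built in any order of merges is a tile of $\bar x$ or $\bar y$. There are $O(d^2\log^2d)$ choices of position, level, and copy. Except with probability $d^{-3}$, all of them are light, and no merge aborts.

Erasing blanks does not increase edit distance, so the two cores are at distance at least $\mathrm{ed}(x,y)$. By Fact 1, the two neighborhoods are at distance at most $2\,\mathrm{ed}(x,y)$. By Theorem 5, the exact squared distance is at least $\mathrm{ed}(x,y)$ in all copies, except with probability $O(d^{-3}\log d)$. By Markov's inequality, it is at most $4D\cdot\mathrm{ed}(x,y)$ in some copy, except with probability $d^{-3}$. Rounding preserves the lower bound, returns 0 when $x=y$, and otherwise adds at most 1 to the upper bound. □

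**Corollary 10.** Let two strings of length at most $d$, over an alphabet of size $d^{O(1)}$, be read once from left to right, either one after the other or interleaved. Their edit distance can be approximated, with probability at least $1-1/d$ and in polynomial time,

1. within a factor of $2^{O(\sqrt{\log d\log\log d})}$, using $2^{O(\sqrt{\log d\log\log d})}$ bits of space;
2. within a factor of $O(d^\epsilon)$, using $(\log d)^{O(1/\epsilon)}$ bits of space, for every fixed $\epsilon\in(0,1)$.

**Proof:** Merge each arriving symbol into the fingerprint of its string. For the first part, take $\log B=\lceil\sqrt{\log d\log\log d}\,\rceil$. For the second, take $\log B=\lceil(C'/\epsilon)\log\log d\rceil$ with a large constant $C'$. □

We turn to pattern matching. The additional difficulty is that the left end of the current text window has long since been forgotten. Like Porat and Porat [18], we test longer and longer prefixes of the pattern. We remember the approximate occurrences of a prefix through logarithmically many of them. A related economy appears in the encoding of Kociumaka, Nogler, and Wellnitz [13]. Our version uses the standard bound on the size of a set with distinct subset sums.

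**Theorem 11.** Let $B$ and $\Sigma$ be as in Theorem 9, and let $2m\le d$. There is a randomized algorithm that reads a pattern $p$ of length $m$ and then a text $w$, each in one pass, using $B\log^{O(1)}d$ bits of space and $d^{O(1)}$ time per symbol. For each $r\ge0$, after reading $w[0,r+m)$ it outputs an integer $e$ that satisfies, with probability at least $1-1/d$,

$$\mathrm{ed}(p,w[r,r+m))\le e\le B^2(\log d)^{O(\log d/\log B)}\cdot\mathrm{ed}(p,w[r,r+m)).$$

By Fact 1, the distance estimated here is within a factor of 2 of the least distance between $p$ and a suffix of $w[0,r+m)$.

**Proof:** By starting a new instance every $m$ symbols, with two running at a time, we may assume that $|w|\le2m$. Let

$$a_\ell=\min\{16T_\ell,m\},\qquad\Delta_a(r)=\mathrm{ed}(p[0,a),w[r,r+a)).$$

By Fact 2, $\Delta_a(r)$ is nondecreasing in $a$. We keep fingerprints of the prefixes $p[0,a_\ell)$ and of the text read so far. After $r+a_\ell$ text symbols, we compute an integer $e_\ell(r)\le d$ with

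$$\Delta_{a_\ell}(r)\le e_\ell(r)\le\alpha_\ell\,\Delta_{a_\ell}(r),$$

where $\alpha_\ell$ is determined below. We compute $e_0$ exactly, so $\alpha_0=1$. Suppose that $a=a_\ell<m$, and let $a'=a_{\ell+1}$. We treat the ranges $[0,a/2)$ and $[a/2,a')$ separately.

*The range $[a/2,a')$.* Partition it into cores from left to right. At position $i$, use the largest level $j\le\ell$ with $a'-i\ge7T_j$, or level 0 if there is none. Then $a'-i\le\Lambda_j$, so there are $O(Bh)$ cores. Since $i\ge8T_\ell$, we also have $i\in I_j(p[0,a'))$ and $r+i\in I_j(w[0,r+a'))$. Hence after $r+a'$ text symbols, the fingerprints provide both $\varphi_j(p,i)$ and $\varphi_j(w,r+i)$.

Sum the squared distances of these pairs over the cores. By Theorem 5 and Fact 2, each term has expectation at most $D\Delta_{a'}(r)$. (At level 0 this is immediate from the definition.) Let $e'(r)$ be the minimum of the sum over the copies, rounded to the nearest integer. Arguing as in Theorem 9, with probability at least $1-1/d$ no merge aborts and, for all $r$ and $\ell$,

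$$\mathrm{ed}\big(p[a/2,a'),\,w[r+a/2,r+a')\big)\le e'(r)\le O(BhD)\,\Delta_{a'}(r).$$

We assume this event from now on.

*The range $[0,a/2)$.* Let $\nu=2\lceil\log d\rceil$. Divide the starting positions into consecutive groups of size $\max\{1,\lfloor a/(2\nu)\rfloor\}$. For each group and each $t\in\{0,1,2,4,\dots\}$ up to $2d$, record the first $r_0$ in the group with $e_\ell(r_0)\le t$, and start an empty list. When a later $r$ in the group has $e_\ell(r)\le t$, append $r-r_0$ to the list, unless it is already a combination of list elements with coefficients in $\{-1,0,1\}$.

The subset sums of a list are distinct and less than $d^2$. So a list has at most $\nu$ elements, and its combinations can be enumerated in polynomial time.

Call a position $r\ge r_0$ of the group *$t$-certified* if $r-r_0$ is such a combination. Every $r$ with $e_\ell(r)\le t$ is $t$-certified once it has been processed. Conversely, we claim that a $t$-certified $r$ satisfies

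$$\Delta_{a/2}(r)\le(2\nu+1)t.\tag{7}$$

Write $p^{(s)}=p[s,s+a/2)$. Let $\delta$ be in the list, and let $0\le s\le a/2-\delta$. Both $\Delta_a(r_0)$ and $\Delta_a(r_0+\delta)$ are at most $t$. By Fact 2, both $p^{(s+\delta)}$ and $p^{(s)}$ are within distance $t$ of the substring of $w$ of length $a/2$ that starts at $r_0+\delta+s$. Thus $\mathrm{ed}(p^{(s)},p^{(s+\delta)})\le2t$.

Now write $r-r_0$ as a signed sum of list elements, with the positive terms first. All partial sums lie between $0$ and $a/2$, so $\mathrm{ed}(p^{(0)},p^{(r-r_0)})\le2\nu t$. By Fact 2 again, $p^{(r-r_0)}$ is within distance $t$ of $w[r,r+a/2)$. This proves (7).

*Combining the ranges.* After $r+a'$ text symbols, find the least $t$ for which $r$ is $t$-certified. Then $t\le2e_\ell(r)$. Set

$$e_{\ell+1}(r)=\min\{d,\ (2\nu+1)t+e'(r)\}.$$

By (7) and Fact 1, this is at least $\Delta_{a'}(r)$. The upper bound holds with $\alpha_{\ell+1}=2(2\nu+1)\alpha_\ell+O(BhD)$. After at most $h$ steps we reach $a_\ell=m$, with the stated factor.

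A group can be discarded $a'$ symbols after its last position. So each level keeps $O(B\nu)$ groups at a time, and each group takes $\log^{O(1)}d$ bits. □

## Appendix

**Lemma 12.** Let $T\ge2$ be even, and let $M>4$ be an integer with $e^{-M/4}\le1/T$. The window $W$ of Section 3 has the following properties.

(a) $\sum_{s\in\mathbb Z}(W(s+1)-W(s))^2=O(M^{3/2}/T^2)$.

(b) There is an explicit polynomial $Q$ of degree $O(M)$, with coefficients of modulus $2^{O(M)}$, such that $|W(s)-Q(s/T)|\le2e^{-M/4}$ for all integers $s$ with $-T\le s\le2T$.

**Proof:** Let $f(y)=\exp(-M(y-1/2)^2)$. Since $f(1/2)=1$, we have $\gamma\le1$. At least $T/\sqrt M$ integers $s\in[0,T)$ satisfy $|s-T/2|\le T/\sqrt M$, and each of them has $f(s/T)\ge1/e$. Hence $\gamma^2\le e^2\sqrt M/T$. For $s\notin[0,T)$ we have $f(s/T)\le e^{-M/4}$. So for all integers $s$,

$$|W(s)-\gamma f(s/T)|\le\gamma e^{-M/4}.\tag{8}$$

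(a) As $|f'|\le\sqrt M$, inequality (8) gives $|W(s+1)-W(s)|=O(\gamma\sqrt M/T)$. At most $T+1$ of these differences are nonzero. Their squares sum to $O(\gamma^2M/T)=O(M^{3/2}/T^2)$.

(b) Let

$$Q(y)=\gamma\sum_{j<20M}\frac{\big(-M(y-1/2)^2\big)^j}{j!}.$$

The moduli of its coefficients sum to at most $e^{9M/4}$. For $-1\le y\le2$ we have $0\le M(y-1/2)^2\le9M/4$, so Taylor's theorem gives

$$|Q(y)-\gamma f(y)|\le\frac{(9M/4)^{20M}}{(20M)!}\le\Big(\frac{9e}{80}\Big)^{20M}\le e^{-M}.$$

Together with (8), this proves the claim. □
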